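# A Short Proof of Sparse Representations of Positivity over Unbounded Semialgebraic Sets under Blockwise Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar, Kim, Lee and Li stated a sparse sum of squares representation of positivity over unbounded semialgebraic sets, for blocks of variables with the running intersection property, under one global coercivity assumption. We show by an example that this statement is false as printed, and we give a short proof of two corrected forms. The representation holds unchanged if coercivity is assumed in each block. Under the original assumption, it holds after one ball term is added per block. The proof eliminates variables in a finite array of Bernstein coefficients. It uses neither the dense nor the sparse theorem of Putinar, and the only result it quotes is the Krivine–Stengle theorem for one inequality. For coercive blocks and a sufficiently large level constant, it follows that the associated semidefinite programming (SDP) hierarchy converges to the global minimum.

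## 1 Introduction

SDP hierarchies for polynomial optimization over compact sets rest on the Positivstellensatz of Putinar [15]. Its sparse version is due to Lasserre [12] and to Kojima and Muramatsu [9]. Jeyakumar, Lasserre and Li [8] treated unbounded feasible sets by adjoining a level constraint on the objective. Jeyakumar, Kim, Lee and Li [7] combined the two ideas in a sparse representation theorem [7, Theorem 3.1], from which they derived the convergence of a sparse hierarchy [7, Theorem 4.1].

These two statements cannot be proved as printed, because both are false. The argument in [7] checks that the quadratic module in all the variables is Archimedean, whereas the sparse Putinar theorem requires this of each block (see [6, Corollary 5]). The convergence statement also needs a condition on the level constant. Our comments concern the preprint of June 6, 2014; we have not examined the journal version.

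The shortest earlier route that we know to the corrected theorem is through Grimm, Netzer and Schweighofer [6]. After a penalty step, they split a positive sparse polynomial into positive block polynomials. At each stage they show that a partial minimum is continuous and approximate it by a polynomial within a positive margin. They then quote Cassier's theorem [5] in each block. Passing from coercivity to their hypothesis also takes Schmüdgen's theorem [16]. Averkov [1] gives short proofs of these two ingredients, by way of Pólya's theorem, Farkas' lemma, Handelman's theorem, a boundedness lemma and the Krivine–Stengle theorem.

Our simplification is to *expand first and split afterwards*. Bernstein coefficients inherit the sparsity of the polynomial and form a finite array. Such an array can be split exactly, with no continuity argument and no approximation of partial minima, and the pieces are already the required certificates. This leads to the following results, all under the running intersection property.

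(1) We prove the representation of [7] whenever each block module is Archimedean, in particular when each block is coercive. This covers every case in which the sparse Putinar theorem applies in the argument of [7]. One elementary statement, Proposition 3.1, replaces the splitting lemma of [6] and all the auxiliary results above except the Krivine–Stengle theorem.

(2) Under the printed hypotheses of [7], we prove the representation with one ball term per block.

(3) In both settings we identify the limit of the corresponding hierarchy and determine when it is the global minimum.

(4) We give counterexamples to the two printed statements, and check that the corrected ones cover all the applications in [7].

The individual tools are known. The penalty step is from Schweighofer [17] and [6, Theorem 4]. Proposition 3.2 is a short form of the argument of Berr and Wörmann [3] (see also [1, Lemma 9]). Positivity of Bernstein coefficients in high degree goes back to [2]. Elimination by partial minima is nonserial dynamic programming [4], and it underlies [6] as well. Sparse certificates built from products of constraints appear in [19]. Positive kernels are used for sparse problems in [10], but only after the approximate splitting of [6]. What we have not found in earlier work is the exact splitting of the coefficients as a proof of the sparse theorem.

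Section 2 sets up the notation. Section 3 contains the whole proof of the representation theorem. Section 4 treats the hierarchy, and Section 5 gives the examples.

## 2 Preliminaries

For $I\subseteq\{1,\dots,n\}$, write $x_I=(x_i)_{i\in I}$, and let $\Sigma_I$ be the set of sums of squares in $\mathbb R[x_I]$. For $h\in\mathbb R[x_I]$, put
$$T_I(h):=\Sigma_I+\Sigma_I\,h .$$
This set is closed under sums and, since $h^2\in\Sigma_I$, under products.

The following data, which are those of [7], are fixed throughout.

- Nonempty blocks $I_1,\dots,I_p$ cover $\{1,\dots,n\}$ and have the *running intersection property*: for every $l\ge2$, the set $I_l\cap(I_1\cup\dots\cup I_{l-1})$ lies in some $I_s$ with $s<l$.
- The objective is $f=\sum_{l=1}^p f^l$, with $f^l\in\mathbb R[x_{I_l}]$.
- The feasible set is $K=\{x: g_j(x)\le0,\ j=1,\dots,m\}$. Every index $j$ belongs to at least one of the sets $J_l:=\{j: g_j\in\mathbb R[x_{I_l}]\}$.
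- A point $x^0\in K$ and a level constant $c>\max_l f^l(x^0)$ are given.

We call a polynomial *sparse* if it lies in $\mathbb R[x_{I_1}]+\dots+\mathbb R[x_{I_p}]$. Put
$$\hat K:=\{x\in K: f^l(x)\le c,\ l=1,\dots,p\},\qquad \mathbf M_l:=\Sigma_{I_l}+\sum_{j\in J_l}\Sigma_{I_l}(-g_j)+\Sigma_{I_l}(c-f^l).$$
The module $\mathbf M_l$ is *Archimedean* if it contains some $h$ for which $\{h\ge0\}$ is compact in $\mathbb R^{I_l}$. Given $R>0$, we write
$$b_l:=R^2-\|x_{I_l}\|^2 .$$

We quote one classical result.

**Lemma 2.1. (Krivine–Stengle theorem for one inequality [11, 18])** *Let $h,b\in\mathbb R[x_I]$, with $b>0$ on $\{h\ge0\}$. Then $t_1b=1+t_2$ for some $t_1,t_2\in T_I(h)$.*

This lemma involves no sparsity, and its certificate has a denominator. Remark 3.1 explains why an input of this kind is to be expected.

## 3 Sparse representations from Bernstein coefficients

A polynomial is *coercive* if it tends to $+\infty$ with the norm of its argument, or equivalently if all its lower level sets are compact. We distinguish two assumptions.

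**Definition 3.1. (Global and blockwise coercivity)**

- *The data are **globally coercive** if some nonnegative linear combination of $f^1,\dots,f^p,g_1,\dots,g_m$ is coercive on $\mathbb R^n$.*
- *The block $I_l$ is **coercive** if some nonnegative linear combination of $f^l$ and the $g_j$, $j\in J_l$, is coercive on $\mathbb R^{I_l}$.*

The first is the assumption of [7]. It makes $\hat K$ compact, because the combination is bounded above on this closed set. The second makes $\mathbf M_l$ Archimedean. Indeed, if $H=\mu_0f^l+\sum_{j\in J_l}\mu_jg_j$ is the coercive combination, we can take $h=\mu_0c-H$.

The key step concerns positivity on a cube.

**Proposition 3.1. (Sparse certificates on a cube)** *If a sparse polynomial $F$ is positive on $[-R,R]^n$, then $F\in\sum_{l=1}^pT_{I_l}(b_l)$.*

*Proof.* We use the coordinates $y_i=(R+x_i)/(2R)$, in which the cube is $[0,1]^n$.

*Expansion.* Let $D=\{0,\dots,N\}$ and $B_a(t)=\binom Na t^a(1-t)^{N-a}$ for $a\in D$. For $0\le k\le N$, expanding $t^k\,(t+(1-t))^{N-k}$ gives
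$$t^k=\sum_{a\in D}e_k(a)B_a(t),\qquad\text{where}\quad e_k(a)=\prod_{r=0}^{k-1}\frac{a-r}{N-r}. \tag{3.1}$$
Here $e_0=1$. For fixed $k$ we have $e_k(a)=(a/N)^k+O(1/N)$, uniformly in $a\in D$.

Write $F=\sum_lF^l$ with $F^l\in\mathbb R[y_{I_l}]$, and let $N\ge\max_l\deg F^l$. Define $\varphi_l:D^n\to\mathbb R$ by replacing each monomial $\prod_iy_i^{k_i}$ of $F^l$ with $\prod_ie_{k_i}(a_i)$. Then $\varphi_l$ depends only on $a_{I_l}$, and $\varphi=\sum_l\varphi_l$ satisfies
$$F=\sum_{a\in D^n}\varphi(a)\prod_{i=1}^nB_{a_i}(y_i). \tag{3.2}$$
Moreover, $\varphi(a)$ differs from the value of $F$ at $y=a/N$ by $O(1/N)$, uniformly in $a$. Since $F$ has a positive minimum on the cube, we can fix $N$ so that $\varphi\ge0$.

*Splitting.* We claim that the summands $\varphi_l$ can be made nonnegative, keeping their sum and keeping each a function of $a_{I_l}$. We use induction on $p$, the case $p=1$ being trivial. Let $\eta$ be the minimum of $\varphi_p$ over the coordinates in $I_p\setminus(I_1\cup\dots\cup I_{p-1})$. Then
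$$\varphi_p-\eta\ge0\qquad\text{and}\qquad\varphi_1+\dots+\varphi_{p-1}+\eta\ge0,$$
because the second function is the minimum of $\varphi$ over the same coordinates. By the running intersection property, $\eta$ depends only on $a_{I_p\cap I_s}$ for some $s<p$. Move $\eta$ from $\varphi_p$ to $\varphi_s$, and apply the induction hypothesis to the first $p-1$ summands.

*Summation.* Insert the nonnegative summands in (3.2). Since $\sum_aB_a=1$, the coordinates outside $I_l$ sum out of the $l$-th term, so
$$F=\sum_{l=1}^p\ \sum_{a\in D^{I_l}}\varphi_l(a)\prod_{i\in I_l}B_{a_i}(y_i). \tag{3.3}$$
For $i\in I_l$, the identity
$$2R(R\pm x_i)=(R\pm x_i)^2+\sum_{j\in I_l\setminus\{i\}}x_j^2+b_l$$
shows that $y_i$ and $1-y_i$ lie in $T_{I_l}(b_l)$. This set is closed under sums and products, so it contains the $l$-th term of (3.3). $\square$

The one-block case of this proposition also lets us remove the denominator in Lemma 2.1.

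**Proposition 3.2. (Ball certificates)** *Let $h\in\mathbb R[x_I]$, with $\{h\ge0\}$ compact in $\mathbb R^I$. Then $R^2-\|x_I\|^2\in T_I(h)$ for all sufficiently large $R$.*

*Proof.* Write $T=T_I(h)$, and choose $r>0$ such that $b=r^2-\|x_I\|^2$ is positive on $\{h\ge0\}$. Take $t_1,t_2$ from Lemma 2.1 and put $w=1+t_2$. Both $w$ and $wb=t_1b^2$ lie in $T$, so $w\,T_I(b)\subseteq T$.

Let $L>0$ exceed the maximum of $w$ on $[-r,r]^I$. By Proposition 3.1 with one block, $L-w\in T_I(b)$. Hence
$$L(L-w)=w(L-w)+(L-w)^2\in T .$$
Thus $L-w\in T$, and
$$r^2L-\|x_I\|^2=r^2(L-w)+wb+t_2\|x_I\|^2\in T .$$
Every $R$ with $R^2\ge r^2L$ therefore has the required property. $\square$

We can now prove the main theorem. If $f>0$ on $K$, it applies to $F=f$, and (3.4) is then the representation asserted in [7, Theorem 3.1].

**Theorem 3.1. (Sparse representation of positivity)** *For the data of Section 2, let $F$ be a sparse polynomial that is positive on $\hat K$.*

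(i) *If every block is coercive, or more generally if every $\mathbf M_l$ is Archimedean, then*
$$F=\sum_{l=1}^p\Big(\sigma_{0l}-\sum_{j\in J_l}\sigma_{jl}g_j+\bar\sigma_l(c-f^l)\Big) \tag{3.4}$$
*for some $\sigma_{0l},\sigma_{jl},\bar\sigma_l\in\Sigma_{I_l}$.*

(ii) *Without that assumption, for every $R>0$ we have*
$$F=\sum_{l=1}^p\Big(\sigma_{0l}-\sum_{j\in J_l}\sigma_{jl}g_j+\bar\sigma_l(c-f^l)+\tau_lb_l\Big) \tag{3.5}$$
*for some $\sigma_{0l},\sigma_{jl},\bar\sigma_l,\tau_l\in\Sigma_{I_l}$. If the data are globally coercive and $R$ is large, the added constraints $b_l\ge0$ hold on all of $\hat K$.*

*Proof.* We begin with (ii). Let $u_1,\dots,u_{m+p}$ be the polynomials $-g_j$ and $c-f^l$, multiplied by positive constants so that each is at most $1$ on $C=[-R,R]^n$. For $k\ge1$, put
$$F_k=F-\sum_{\nu=1}^{m+p}u_\nu(1-u_\nu)^{2k}.$$
Then $F_k$ is sparse and $F-F_k\in\sum_l\mathbf M_l$.

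For a real number $u\le1$, the sequence $u(1-u)^{2k}$ is nonincreasing. Its limit is $0$ if $u\ge0$, and $-\infty$ if $u<0$. So $F_k$ is nondecreasing in $k$ on $C$, with limit $F>0$ on $C\cap\hat K$ and limit $+\infty$ on $C\setminus\hat K$. The relatively open sets $\{x\in C:F_k(x)>0\}$ therefore increase and cover $C$. By compactness, one of them equals $C$. Applying Proposition 3.1 to this $F_k$ gives (3.5). The last assertion of (ii) holds because $\hat K$ is then compact.

For (i), Proposition 3.2 provides an $R$ with $b_l\in\mathbf M_l$ for every $l$. Then $\tau_lb_l\in\mathbf M_l$, and (3.5) takes the form (3.4). $\square$

When the blocks do not overlap, the printed assumption of [7] suffices. This includes the dense theorem of [8], stated as [7, Corollary 3.2].

**Corollary 3.1. (One block, or disjoint blocks)** *Suppose that the blocks are pairwise disjoint, as they are when $p=1$. If the data are globally coercive and $f>0$ on $K$, then $f$ has a representation (3.4).*

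*Proof.* In the coercive combination, set the variables outside $I_l$ to zero. The terms from other blocks become constants, so $I_l$ is coercive. Now apply Theorem 3.1(i). $\square$

**Remark 3.1.** Lemma 2.1 is used only to obtain $b_l\in\mathbf M_l$, so part (ii) does not depend on it. Any proof of part (i) must contain or quote something as strong as Artin's solution of Hilbert's seventeenth problem. To see this, let $P\neq0$ be a nonnegative form of degree at least $4$, and take $p=1$, $m=0$ and $f=P+\|x\|^2+1$. Then (3.4) gives $(1+\bar\sigma)f=\sigma_0+c\bar\sigma$ with $c>0$. Comparing the forms of highest degree expresses $P$ as a quotient of sums of squares.

## 4 Convergence of the sparse hierarchy

Consider the problem
$$(P)\qquad\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j=1,\dots,m.$$
Let $\bar{\mathbf M}_k$ be the set of right-hand sides of (3.4) in which every term has degree at most $2k$, and put
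$$\bar f_k^*:=\sup\{\mu\in\mathbb R: f-\mu\in\bar{\mathbf M}_k\}.$$
This is the hierarchy of [7]. (The definition there prints $+\sum_{j\in I_l}\sigma_{jl}g_j$, which we read as $-\sum_{j\in J_l}\sigma_{jl}g_j$.) Define $\bar f^*_{k,R}$ in the same way from (3.5).

**Theorem 4.1. (Limit of the sparse SDP hierarchy)** *For the data of Section 2, suppose that they are globally coercive or that every $\mathbf M_l$ is Archimedean. Then $\hat f:=\min_{\hat K}f$ exists, and the following hold.*

(i) *If every $\mathbf M_l$ is Archimedean, then $\bar f_k^*\uparrow\hat f$.*

(ii) *If $R$ is so large that every $b_l$ is nonnegative on $\hat K$, then $\bar f^*_{k,R}\uparrow\hat f$.*

(iii) *The number $\hat f$ is the optimal value of $(P)$ if and only if $\hat K$ contains a minimizer of $(P)$. This is so if the blocks are pairwise disjoint. It is also so if there are constants $\beta_l$ with $f^l\ge\beta_l$ on $K$ and*
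$$c\ge f(x^0)-\sum_{i\ne l}\beta_i,\qquad l=1,\dots,p. \tag{4.1}$$

*In particular, if every block is coercive, then $\bar f_k^*\uparrow\min(P)$ for all sufficiently large $c$.*

*Proof.* Under either assumption $\hat K$ is compact, and it contains $x^0$. In (i) and (ii), the values are nondecreasing in $k$. They are at most $\hat f$, because the certificates are nonnegative on $\hat K$. For each $\mu<\hat f$, Theorem 3.1 applied to $F=f-\mu$ shows that they are eventually at least $\mu$.

The equivalence in (iii) is immediate. For the two sufficient conditions, it is enough to find, for each $x\in K$, a point $x'\in\hat K$ with $f(x')\le f(x)$. If the blocks are disjoint, replace $x_{I_l}$ by $x^0_{I_l}$ in every block where $f^l(x)>c$. Under (4.1), take $x'=x^0$ if $f(x)>f(x^0)$. Otherwise $f^l(x)\le f(x^0)-\sum_{i\ne l}\beta_i\le c$ for all $l$, and we take $x'=x$.

Finally, suppose that every block is coercive. Then $x_{I_l}$ is bounded on $\{x\in K:f^l(x)\le c\}$, so $f^l$ is bounded below on $K$. Thus the constants $\beta_l$ exist, and (4.1) holds for large $c$. $\square$

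## 5 Examples

### 5.1 Global coercivity is not sufficient

Take the variables $(t,u,v,y,z)$, with blocks $\{t,u,v\}$ and $\{u,v,y,z\}$. Two blocks always have the running intersection property. Let $K=\mathbb R^5$, with no constraints or with $g_1=0$, and let
$$f^1=(u+t^2)^2(v+t^2)^2,\qquad f^2=(u-1-2y^2-z^2)^2+(v-1-y^2-2z^2)^2 .$$

*The sum $f=f^1+f^2$ is coercive and has a positive minimum.* Suppose that $f\le\gamma^2$ with $\gamma\ge0$, and put $\rho=t^2+y^2+z^2$. The bound on $f^2$ shows that both $u+t^2$ and $v+t^2$ are at least $\rho-\gamma$. The bound on $f^1$ then gives $\rho\le\gamma+\sqrt\gamma$, after which the bound on $f^2$ bounds $u$ and $v$. So $f$ is coercive. If $f^2=0$, then $u,v\ge1$ and $f^1\ge1$. Hence $\min(P)>0$.

*For all $c\ge0$ and $\mu>0$, we have $f-\mu\notin\mathbf M_1+\mathbf M_2$.* Suppose that $f-\mu=m_1+m_2$ with $m_l\in\mathbf M_l$. The polynomial
$$q:=f^1-\mu-m_1=m_2-f^2$$
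involves only the shared variables $u$ and $v$. Consider the cones
$$A=\{(u,v):\min(u,v)\le0\},\qquad \Gamma=\{(2\alpha+\beta,\ \alpha+2\beta):\alpha,\beta>0\}.$$
For $(u,v)\in A$, some $t$ gives $f^1=0\le c$. At that point $m_1\ge0$, so $q(u,v)\le-\mu$. For $(u,v)\in(1,1)+\Gamma$, some $(y,z)$ gives $f^2=0\le c$. At that point $m_2\ge0$, so $q(u,v)\ge0$.

In particular $q\ne0$. Let $Q\neq0$ be its homogeneous part of highest degree. Passing to infinity along rays, we get $Q\le0$ on $A$ and $Q\ge0$ on $\Gamma$.

- If $\deg Q$ is odd, then $Q$ vanishes on the open set $\{uv<0\}$, which lies in $A$ and is symmetric about the origin.
- If $\deg Q$ is even, then $Q$ vanishes on the open set $\Gamma$, because $-\Gamma\subseteq A$.

Both cases contradict $Q\ne0$, which proves the claim.

Every admissible $c$ is positive here. Hence $\bar f^*_k\le0<\min(P)$ for all $k$, however large $c$ is. This refutes [7, Theorem 4.1].

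Now fix $0<\mu<\min(P)$ and put $\tilde f^l=f^l-\mu/2$. Their sum $f-\mu$ is positive and coercive. For any admissible level constant $\tilde c$, we have $\tilde c-\tilde f^l=c-f^l$ with $c=\tilde c+\mu/2>0$. So $f-\mu$ has no representation (3.4) for these data. This refutes [7, Theorem 3.1], and shows that the ball terms in (3.5) cannot be dropped under global coercivity alone.

The example adapts the classical observation, associated with Mostowski [14], that disjoint closed semialgebraic subsets of the plane need not be separable by a polynomial. Other sparse nonnegative polynomials without sparse certificates are given in [13].

### 5.2 The level constant needs a condition

Let $K=\mathbb R^3$, $I_1=\{1,2\}$, $I_2=\{2,3\}$, and
$$f^1=x_1^2+x_2^2,\qquad f^2=x_2^2-8x_2+x_3^2,\qquad x^0=0,\qquad c=1.$$
Both blocks are coercive, $c>\max_lf^l(x^0)$, and $\min(P)=-8$. However,
$$f+6=3x_1^2+4(x_2-1)^2+x_3^2+2(c-f^1),$$
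so $\bar f_k^*\ge-6$ for all $k\ge1$. The constraint $f^1\le c$ has cut off the minimizer $(0,2,0)$. Thus the condition in Theorem 4.1(iii) is not automatic, even for coercive blocks.

### 5.3 The applications in [7] remain valid

The quadratic program of [7, Section 5.1] has one block and a coercive objective.

In the Rosenbrock and chained Wood problems of [7, Sections 5.2 and 5.3], each summand is coercive in its own variables. Assign the additive constant $1$ to the first summand. At the minimizer $(1,\dots,1)$, every summand is then at most $1$, which is below the chosen constants $c=2$ and $c=n+1$.

In a feasible instance of problem $(P_0)$ of [7, Section 6], the $l$-th summand plus the $l$-th norm constraint is $\|w^l\|^2+\|x^l\|^2-M^l$, so each block is coercive. Replace $w_i^l$ by $1$ where $x_i^l\ne0$ and by $0$ elsewhere. This preserves feasibility, does not increase the objective, and gives $f^l\le n_l<c$. Hence $\hat K$ contains a minimizer.

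In all these cases, Theorem 4.1 gives $\bar f_k^*\uparrow\min(P)$ with no ball terms added.
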